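# Range-Summable Stable Random Variables: An Algorithm for the Plane and a Lower Bound for Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions in which box sums of independent symmetric $p$-stable variables can be generated efficiently from a read-only random tape, with no memory between queries. For every fixed $0<p<2$, all rectangle sums of a $U\times U$ array can be generated to additive error $\varepsilon$, with probability $1-\varepsilon$, by reading $\mathrm{polylog}(U/\varepsilon)$ bits per query. In three dimensions, some query must read $U^{\Omega(1)}$ bits, even if error $U^{1/p}$ and failure probability $1/2$ are allowed.

## 1 Introduction

**Problem.** Let $X_x$, $x\in[U]^d$, be independent random variables with a common law, and write $X(R)=\sum_{x\in R}X_x$. We want to report $X(R)$ for a given range $R$ without producing its terms one by one.

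A *generator* consists of a read-only tape of independent uniform $w$-bit words and a deterministic query algorithm. Given $R$, the algorithm adaptively probes at most $t$ words and returns a number. It keeps no memory between queries. The generator has *error* $\alpha$ and *failure probability* $\delta$ if the tape can be coupled with $X$ so that, with probability at least $1-\delta$, every range $R$ receives an answer within $\alpha$ of $X(R)$.

**Motivation.** Stable variables give the standard linear sketch for $\ell_p$ norms [10], and for small $p$ they estimate $F_0$ under insertions and deletions [6]. An update to a whole range changes the sketch by a multiple of $X(R)$. In their work on range-efficient $F_0$ estimation, Sun and Poon [15] identified two obstacles to handling deletions. One was the lack of range-summable $p$-stable variables, also raised by Cormode [5]. The other was counting the elements of a range that have a given level under a highly independent hash function.

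The tape plays the role of an ideal hash function. If it is replaced by a $kt$-wise independent hash function, the joint law of any $k$ answers is unchanged.

**Related works.** Range-summable signs with limited independence can be built from codes [3]. For full independence on intervals, one draws the total and splits it recursively [8,9]. Meng, Wang, Xu and Ogihara [11] gave efficient splitting procedures for Gaussian, Cauchy and sign variables. In [12] they treated Gaussian variables in every fixed dimension, as well as Poisson variables, and left other laws open for $d\ge2$. The planar Poisson construction goes back to Tusnády [17]; see also [4].

Tirthapura and Woodruff [16] estimate frequency moments of rectangle streams by other means. We study the random variables themselves and claim no new space bound for $F_0$. On the negative side, Alekseev et al. [1] proved that sampling a permutation of $[n]$ takes $(\log n)^{\Omega(1)}$ adaptive probes. We know of no published lower bound for stable range sums.

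**Results.** Fix $0<p<2$.

(1). We give a generator for $p$-stable sums over rectangles of $[U]^2$, and hence over intervals, with error and failure probability $\varepsilon$. Its probe count and word size are $\log^{O(1/p)}(U/\varepsilon)$. For rational $p$, so is its running time (Theorem 2).

(2). For boxes of $[U]^3$, every generator with error $U^{1/p}$ and failure probability $1/2$ has $t=\Omega(U^{1/9}/(w^{1/3}\log U))$. The same bound holds in the plane once diagonal segments are added to the ranges. It also holds for exact counts of a suitable level of a fully random hash function (Theorem 3).

Together with the Gaussian construction [12], this gives a classification. *For fixed $d$ and $0<p\le2$, generators for $p$-stable box sums with error and failure probability $\varepsilon$ and $t,w=\mathrm{polylog}(U/\varepsilon)$ exist if and only if $d\le2$ or $p=2$.*

**Table 1.** Probes per query for independent stable variables

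| Variables | Ranges | Earlier work | This paper |
|---|---|---|---|
| Gaussian | boxes, fixed $d$ | $O(\log^dU)$ [12] | |
| Cauchy | intervals | $O(\log U)$ [8,11] | |
| fixed $p<2$ | rectangles | open | $\log^{O(1/p)}(U/\varepsilon)$ |
| fixed $p<2$ | boxes, $d\ge3$ | open | $\Omega(U^{1/9}/(w^{1/3}\log U))$ |

## 2 Preliminaries

Logarithms are binary. Constant factors may depend on $p$. The *distance* between two laws is their total variation distance.

**Stable variables.** For $0<p<2$, a symmetric $p$-stable variable $X$ is the symmetric sum of the points, called *jumps*, of a Poisson process on $\mathbb R\setminus\{0\}$. We normalize the intensity $\nu$ so that $\nu((v,\infty))=\nu((-\infty,-v))=v^{-p}$. Then $\Pr[|X|>v]\sim2v^{-p}$, and a sum of $n$ independent copies has the law of $n^{1/p}X$.

**Poisson arrays.** Let $W=2^h$. A *Poisson array of rate $\lambda$* puts an independent Poisson$(\lambda)$ number of points in each cell of $[W]^2$. For a dyadic interval $I$, let $I_0$ be its first half. Tusnády's construction produces the counts $c(R)$ of all dyadic rectangles as follows. Each draw uses its own independent *seed*.

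- Draw $c([W]^2)$ from Poisson$(\lambda W^2)$.
- Split each strip $I\times[W]$ or $[W]\times J$ into its two half-strips by a fair binomial draw.
- For $|I|,|J|>1$, draw $c(I_0\times J_0)$ from the hypergeometric law with population $c(I\times J)$ and margins $c(I_0\times J)$, $c(I\times J_0)$. Obtain the other three quarters by subtraction.

For a power of two $A$, the *table of area $A$* lists the counts of all dyadic rectangles of area at least $A$. To *refine* a table is to make the remaining draws with fresh seeds.

**Lemma 1.** *The construction produces a Poisson array, and each count depends on $O(h^2)$ seeds. When a table $T$ of area $A$ is refined, the count of a smaller rectangle $R$ depends only on $O(h^2)$ seeds and the values $T(R')$ with $R'\supseteq R$ and $|R'|\in\{A,2A\}$.*

*Proof.* Binomial splitting gives the counts $c([W]\times\{y\})$ the correct law. Suppose the counts $c(I\times\{y\})$ are correct for all $I$ of one length. In a Poisson array, each point of $I\times[W]$ chooses $I_0$ by a fair coin. Reveal the number of heads in $I\times J$, from long intervals $J$ to short ones. The first number is binomial. Given the numbers at one length, the heads form independent uniform subsets of the corresponding rectangles, so the next numbers are independent hypergeometric variables. This proves correctness by induction.

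A count is determined by one seed and the counts of containing rectangles of twice or four times the area. At most $(h+1)^2$ dyadic rectangles contain $R$. The other claims follow. □

**Adding a point to a table.** List the tilings by congruent dyadic rectangles of area $A$ as $\Pi_0,\dots,\Pi_k$, in order of decreasing first side. Here $k\le h$. Let $\Pi_i'$ be the common coarsening of $\Pi_{i-1}$ and $\Pi_i$, whose rectangles have area $2A$. Put $\mu=\lambda A$.

The counts on $\Pi_0$ are independent Poisson$(\mu)$ variables. Given the counts on $\Pi_0,\dots,\Pi_{i-1}$, the next bits of the first coordinates of the points are fair coins. So each rectangle of $\Pi_i'$ splits binomially into two rectangles of $\Pi_i$. Hence every additive nonnegative integer table $T$, with total $|T|$, has probability

$$P(T)=e^{-\lambda W^2}\Big(\frac{\mu}{2^k}\Big)^{|T|}\frac{\prod_{i=1}^k\prod_{R\in\Pi_i'}T(R)!}{\prod_{i=0}^k\prod_{R\in\Pi_i}T(R)!}.$$

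Fix a cell $x$, and let $e_x$ be the table of a single point at $x$. Let $c_i$ and $b_i$ be the counts of the rectangles containing $x$ in $\Pi_i$ and $\Pi_i'$. If all $c_i$ are positive, then

$$\frac{P(T-e_x)}{P(T)}=\frac{\prod_{i=0}^k(c_i/\mu)}{\prod_{i=1}^k(b_i/2\mu)}.\tag{1}$$

Call $n=\min_ic_i$ the *height* of $T$ at $x$, and $T^\circ=T-ne_x$ its *base*. The next lemma says that the height has a very smooth law given the base. The factorization in its proof is a familiar device from local limit theorems [14].

**Lemma 2.** *Let $q$ be a positive integer and suppose $\lambda A\ge q(32h+16)^3$. Put $\varphi(\theta)=\mathrm E[e^{\mathrm i\theta n}\mid T^\circ]$. Then $\mathrm E|\varphi(\theta)|\le2^{-q}$ whenever $1\le|\theta|\le4$.*

*Proof.* Let $P'$ be the law of the table at rate $\lambda/q$, and put $\xi=(\lambda A/q)^{-1/3}$. Under $P'$, Chebyshev's inequality shows that each of the $2k+1$ counts in (1) lies within a factor $1\pm\xi$ of its mean, except with probability $\xi$. When all of them do, the ratio (1) is at least $1-(2k+1)\xi$. Writing $\nabla F(T)=F(T)-F(T-e_x)$, we get

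$$\|\nabla P'\|_1=2\,\mathrm E\Big(1-\frac{P'(T-e_x)}{P'(T)}\Big)_+\le4(2k+1)\xi\le\frac14 .$$

The law $P$ is the $q$-fold convolution of $P'$. So $\nabla^qP$ is the $q$-fold convolution of $\nabla P'$, and $\|\nabla^qP\|_1\le4^{-q}$. Therefore

$$|1-e^{\mathrm i\theta}|^q\,\mathrm E|\varphi(\theta)|=\sum_{T^\circ}\Big|\sum_n(\nabla^qP)(T^\circ+ne_x)e^{\mathrm i\theta n}\Big|\le4^{-q}.$$

Finally, $|1-e^{\mathrm i\theta}|\ge1/2$ in the given range. □

## 3 Algorithm for Stable Sums over Rectangles

If the jumps took only a few values, we could use one Poisson array for each value. Rounding the jumps accurately enough, however, leaves polynomially many values.

We start with polylogarithmically many values, whose rates match many moments of the true jump law. We then visit the jumps from large to small and redraw each at full precision. The change in a jump is offset by changing the numbers of much smaller jumps around it, so that sums over large rectangles stay fixed. Moment matching and Lemma 2 show that the outcome has almost exactly the right law. A query has to replay only a few of these steps, as in the local simulation of sequential algorithms [13].

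**Classes and types.** Let $\Lambda=\log(U/\varepsilon)$. By decreasing $\varepsilon$, we may assume that $\Lambda$ is large. Round the magnitude of every jump down to a multiple of $\Delta$, and discard the jumps of magnitude at least $2^{H+1}\Delta$.

The rounding error in a cell has mean zero and variance at most $\int\min(u^2,\Delta^2)\,d\nu=O(\Delta^{2-p})$. Some jump in $[U]^2$ is discarded with probability at most $2U^2(2^{H+1}\Delta)^{-p}$. Choose $\Delta=2^{-\Theta(\Lambda)}$ small enough and then $H=\Theta(\Lambda)$ large enough. By Chebyshev's inequality, with probability at least $1-\varepsilon/2$ no entry changes by more than $\varepsilon/U^2$. It therefore suffices to generate the rounded array within distance $\varepsilon/2$. We do so on a larger grid $[W]^2$, where $W=2^h$.

For constants $C_1$ and $C_2$, chosen below in this order, set

$$h=\lceil C_1\Lambda\rceil,\qquad q=\lceil C_2\Lambda\rceil,\qquad K=q(32h+16)^3 .$$

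Let $Q$ and $B=2^g$ be the least powers of two such that

$$Q\ge256q^4,\qquad B^p\ge640(h+1)(H+1)KQ.\tag{2}$$

Thus $B=O(\Lambda^{10/p})$.

Divide the jumps into $2B$ independent *threads*, one for each sign and each $\sigma\in\{0,\dots,B-1\}$. For $0\le j\le H$, *class* $j$ of a thread consists of the jumps $u$ of that sign with

$$2^j(1+\sigma/B)\le|u|/\Delta<2^j(1+(\sigma+1)/B).$$

The *mark* of a jump is $\lfloor|u|/\Delta\rfloor$. The *weight* of a rectangle is the sum of the marks in it. We generate the weights of each thread separately, so we now fix a thread.

Class $j$ is a Poisson array of rate $\lambda_j=2^{-pj}\lambda_0$, with independent marks of some law $f_j$. All these rates lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. The least mark in class $j$ is $a_j=\lfloor2^j(1+\sigma/B)\rfloor$, so $a_0=1$ and $2^j\le a_j<2^{j+1}$. If $j\le g$, it is the only mark. If $j>g$, the marks are $2^{j-g}$ consecutive integers, whose probabilities differ by a factor of at most $(1+1/B)^{1+p}\le2$.

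The following lemma is a form of least-squares quadrature [18].

**Lemma 3.** *There is a law $\tilde f_j$, supported on at most $Q$ marks of class $j$, that has the same moments as $f_j$ in all degrees below $q$ and satisfies $\tilde f_j(a_j)\ge1/(4Q)$.*

*Proof.* If there are at most $Q$ marks, take $\tilde f_j=f_j$. Otherwise rescale the marks to $[0,1)$ by $m\mapsto(m-a_j)/2^{j-g}$, and round them down to multiples of $1/Q$. This gives a law $f'$ with $Q$ atoms, each of mass at least $1/(2Q)$. Let $r$ be the unique polynomial of degree below $q$ such that

$$\mathrm E_{f'}[rv]=\mathrm E_{f_j}[v]-\mathrm E_{f'}[v]$$

for every polynomial $v$ of degree below $q$.

Put $M=\max_{[0,1]}|r|$. Markov's polynomial inequality gives $|r'|\le2q^2M$. Taking $v=r$, we obtain $\mathrm E_{f'}[r^2]\le2q^2M/Q$. On the other hand, $|r|\ge M/2$ on an interval of length $1/(4q^2)$, which contains at least $Q/(8q^2)$ atoms. So $\mathrm E_{f'}[r^2]\ge M^2/(64q^2)$. Hence $M\le128q^4/Q\le1/2$, and $\tilde f_j=(1+r)f'$ has the required properties. □

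Choose powers of two $1\le A_0\le\dots\le A_H$ such that

$$\lambda_jA_j\ge4KQ,\qquad\text{and}\qquad\lambda_jA_j\le16KQ\ \text{ unless }A_j=1.\tag{3}$$

Take $C_1$ large enough that $W\ge U$ and $W^2\ge2A_H$.

For each atom $y$ of $\tilde f_j$, class $j$ has a *type* of points with mark $y$ and rate $\lambda_j\tilde f_j(y)$. From the type with mark $a_j$, split off a separate type of rate $K/A_j$, called *carrier* $j$. Lemma 3 and (3) make this possible. Let $T_j$ be the table of area $A_j$ of this carrier, and let $P_j$ be its law. Lemma 2 applies to $P_j$.

**The procedure Exchange.** This procedure acts on a point of class $s>g$, with cell $x$ and mark $m$. Put $J=s-g$.

1. For $0\le j\le J$, write $T_j=T_j^\circ+n_je_x$, where $n_j$ is the height at $x$. Let $S=m+\sum_{j\le J}a_jn_j$.
2. Among the tuples $(m',n_0',\dots,n_J')$ with $0\le n_j'\le2K$ and $m'+\sum_ja_jn_j'=S$, draw one with probability proportional to
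$$f_s(m')\prod_{j\le J}P_j(T_j^\circ+n_j'e_x).$$
If no tuple has positive probability, change nothing.
3. Replace $m$ by $m'$ and each $T_j$ by $T_j+(n_j'-n_j)e_x$.

We call the numbers $n'_j-n_j$ the *shifts* of the point. By (1), the new mark and the shifts can be drawn knowing only $m$ and the values $T_j(R)$ with $x\in R$ and $|R|\in\{A_j,2A_j\}$. For every dyadic $R$ with $|R|\ge A_J$, the procedure preserves

$$m\cdot\mathbf 1[x\in R]+\sum_{j\le J}a_jT_j(R).\tag{4}$$

**Algorithm and complexity analysis.** Call class $s$ *active* if $s>g$ and $A_{s-g}>1$. The following process defines the generated array. Queries will evaluate only small parts of it.

1. Independently generate every type other than the carriers, and the tables $T_0,\dots,T_H$.
2. For rounds $s=H,H-1,\dots,0$:
   - (a) Refine the current table $T_s$. All points of class $s$ now have cells.
   - (b) If $s$ is active, apply Exchange to each point of class $s$. Take the cells in a fixed order, and the points within a cell in a uniformly random order.

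Each random order has its own seed. So does each call of Exchange, indexed by the class, the cell and the rank of the point within the cell.

A dyadic rectangle $R$ is *near* a cell $x$ if it lies in a dyadic rectangle of area at most $2|R|$ that contains $x$. We use three facts.

- At most $3(h+1)^2$ rectangles are near $x$.
- For a power of two $A$, those of area at most $A$ cover at most $2(h+1)A$ cells.
- A dyadic rectangle that contains one near $x$ is itself near $x$.

A point of an active class $s$ is a *neighbor* of $x$ if it lies in a rectangle near $x$ of area at most $2A_{s-g}$. The *cluster* of $x$ consists of its neighbors, the neighbors of their cells, and so on. A run of the process is *sparse* if:

- (S1) every cluster has fewer than $q$ points;
- (S2) for every $s$, each dyadic rectangle of area less than $A_s$ contains at most $32KQ$ points of class $s$.

**Theorem 1.** *In a sparse run, the final weight of any dyadic rectangle can be computed by evaluating $\Lambda^{O(1)}$ of the draws, with $\Lambda^{O(1)}$ further arithmetic operations.*

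*Proof.* We use three recursive procedures, and store their results for the duration of the query.

`Table` returns the value of $T_j(R)$ at a specified moment of the process, where $|R|\in\{A_j,2A_j\}$. It computes the initial value by Lemma 1. It then calls `List`$(s,R)$ for each active class $s\ge j+g$ whose round has begun. For each listed point that has already been processed, it calls `Replay` and adds the $j$th shift.

`List`$(s,R)$, where $|R|\le2A_s$, returns the points of class $s$ in $R$ with their initial marks. It counts the points of each type in $R$ by Lemma 1. For the carrier, this uses `Table` on rectangles containing $R$, at the start of round $s$. If the total is positive and $R$ is not a cell, it recurses on two halves of $R$. At a cell it reads the order of the points, if the class is active.

`Replay` returns the new mark and the shifts of a point. It gets the required table values from `Table`, at the moment just before that point is processed, and evaluates Exchange.

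The recursion terminates because it always refers to earlier steps of the process.

Let $R$ be the query. Let $s^*$ be the largest $j$ with $A_j\le|R|$, or $-1$ if there is none. Just after round $s^*+1$, every unrefined table has an entry for $R$. Consider at this moment the sum of three quantities:

- the marks of the points in $R$ of classes above $s^*$;
- the weight in $R$ of the non-carrier types of classes at most $s^*$;
- $\sum_{j\le s^*}a_jT_j(R)$.

Later refinements preserve the counts of $R$, and later exchanges preserve (4). So this sum is the final weight of $R$. To compute it, list the points in $R$ of classes above $s^*$ and replay those of active classes. This gives the first quantity. Lemma 1 gives the second. For the third, add the shifts of the listed points to the initial values $T_j(R)$.

It remains to count calls. Take one cell of $R$ and the cells of the points just listed, and add the cells of all points in their clusters. Call these cells *anchors*. By (S1) and (S2), the numbers of anchors and of points involved are at most $q(1+32(H+1)KQ)$.

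We claim that every rectangle passed to a procedure is near an anchor, and that every point found is one of the points just counted. This follows by induction on the calls.

- When `Table` calls `List`$(s,R')$, the class $s$ is active and $|R'|\le2A_j\le2A_{s-g}$. So all points of class $s$ in $R'$ are neighbors of an anchor.
- `List` halves only a rectangle that contains a point, and both halves are near the cell of that point. It passes to `Table` only rectangles that contain its own.
- `Replay` uses only rectangles that contain the cell of its point.

Hence there are $\Lambda^{O(1)}$ distinct calls, each of which does $\Lambda^{O(1)}$ work of its own. □

**Correctness proof.** We replace the laws of the marks one point at a time, as in Lindeberg's method. For now, all draws are exact.

**Lemma 4.** *If $(m,T_0,\dots,T_J)$ has law $\tilde f_s\otimes P_0\otimes\dots\otimes P_J$, then after Exchange its law is within distance $\eta=O(2^HK2^{-q/2})$ of $f_s\otimes P_0\otimes\dots\otimes P_J$.*

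*Proof.* Call these two product laws $\tilde F$ and $F$. We first compare the laws that they give to $Y=(T_0^\circ,\dots,T_J^\circ,S)$.

The bases have the same law in both cases. Given the bases, the heights are independent, with characteristic functions $\varphi_j$. Let $\psi$ and $\tilde\psi$ be the characteristic functions of $f_s$ and $\tilde f_s$. By Fourier inversion, for each integer $y$ the two conditional probabilities of $S=y$ differ by at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\psi(\theta)-\tilde\psi(\theta)|\prod_{j\le J}|\varphi_j(a_j\theta)|\,d\theta.\tag{5}$$

Suppose $|\theta|\le2^{-J}$. The marks lie in $[a_s,a_s+2^J)$, so Taylor's theorem and Lemma 3 give $|\psi(\theta)-\tilde\psi(\theta)|\le2/q!\le2^{1-q}$.

Suppose instead $2^{-J}<|\theta|\le\pi$. Take the least $j\ge0$ with $2^j|\theta|\ge1$. Then $j\le J$ and $1\le a_j|\theta|\le4$, so $\mathrm E|\varphi_j(a_j\theta)|\le2^{-q}$ by Lemma 2.

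Thus the expectation of (5) is at most $2^{1-q}$. Each height is at most a Poisson$(K)$ count, so $\mathrm E[S]\le2^{H+3}K$ under both laws. Sum the bound over $0\le y\le2^{q/2}$, and apply Markov's inequality to larger $y$. The two laws of $Y$ are then at distance $O(2^HK2^{-q/2})$.

Let $F'$ be $F$ conditioned on all heights being at most $2K$. Its distance from $F$ is at most $(H+1)(e/4)^K\le(H+1)2^{-q}$. Exchange draws from the conditional law of $F'$ given $Y$ whenever this law exists. So the distance from its output to $F'$ is at most the distance between the laws of $Y$ under $\tilde F$ and $F'$. The triangle inequality completes the proof. □

**Lemma 5.** *If $C_2$ is large enough, the process can be coupled with the true thread so that, with probability at least $1-2^{-q/3}$, the run is sparse and all cell weights agree.*

*Proof.* Extend the process by also performing step 2(b) for the inactive classes $s>g$. These extra exchanges come after all active ones, and involve only tables of area $1$. By (4), they change no final cell weight. They also do not move any point of a class with $A_s>1$, so they do not affect sparsity. We may therefore analyze the extended process.

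Call the state before round $s$ *ideal* if it consists of the following independent parts: the classes above $s$ with their true laws, the tables $T_j$, $j\le s$, with laws $P_j$, and the remaining types with their initial laws. The state before round $H$ is ideal.

Start round $s$ from an ideal state. By Lemma 1, refinement makes carrier $s$ a Poisson array independent of the other parts. Class $s$ is then a Poisson array of rate $\lambda_s$. Condition on its cell counts. Because the order within each cell is random, the marks in processing order are independent with law $\tilde f_s$.

By Lemma 4, each exchange changes one of these laws to $f_s$, and keeps the laws of the tables and all independence, at a cost of $\eta$ in distance. So the round ends within distance $\eta\lambda_sW^2$ of an ideal state. The final configuration is therefore within distance $\eta(H+1)\lambda_0W^2$ of the true thread.

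We now check sparsity in the true thread. By (2) and (3), the expected number of neighbors of any cell is at most

$$\sum_{s\text{ active}}4(h+1)A_{s-g}\lambda_s\le64(h+1)(H+1)KQB^{-p}\le\frac1{10}.$$

If the cluster of $x$ has at least $q$ points, then there is a tree, rooted at $x$ and having $q$ distinct points as its other vertices, in which each point is a neighbor of the cell of its parent. By Cayley's formula and the factorial moment formula for Poisson processes, the expected number of such trees is at most

$$\frac{(q+1)^{q-1}}{q!}\,10^{-q}\le2^{-q}.$$

Each count in (S2) is Poisson with mean at most $8KQ$, and exceeds $32KQ$ with probability at most $2^{-q}$. There are $W^2$ cells and at most $4W^2$ dyadic rectangles.

The total failure probability is $2^{O(\Lambda)-q/2}$. For large $\Lambda$, the constant in $O(\Lambda)$ does not depend on $C_2$. The lemma follows. □

**Theorem 2.** *Fix $0<p<2$. For every $U\ge2$ and $0<\varepsilon\le1/2$, there is a generator for independent symmetric $p$-stable variables over the axis-parallel rectangles of $[U]^2$ with error $\varepsilon$, failure probability $\varepsilon$, and*

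$$t,\ w=O\big(\log^{c/p}(U/\varepsilon)\big),$$

*where $c$ is an absolute constant. If $p$ is rational, the query time satisfies the same bound.*

*Proof.* Split the query into $O(h^2)$ dyadic rectangles. Compute their weights in all $2B$ threads, add them with the signs of the threads, and multiply by $\Delta$. Stop any computation that exceeds the bound of Theorem 1.

We implement each draw from one word of $\Lambda^{O(1)}$ bits, within distance $2^{-q}$ of its exact conditional law.

The Poisson, binomial and hypergeometric draws have counts of $O(q)$ bits, except with negligible probability. These laws are log-concave, and their probabilities can be evaluated by Stirling's series. They can be sampled in time $\Lambda^{O(1)}$ with $O(q)$ trials of the rejection method of [7], which accepts with constant probability. The random orders involve $\Lambda^{O(1)}$ points each, by (S2).

For Exchange, first replace $f_s$ by the uniform law on its support. Write $m'=a_s+\sum_{j<J}2^j\beta_j$ with bits $\beta_j$, and put $\beta_J=0$. The constraint becomes

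$$\sum_{j\le J}(a_jn_j'+2^j\beta_j)=S-a_s.$$

The terms of index at least $j$ are multiples of $2^{\max(0,j-g)}$. The earlier terms add up to at most $(4K+1)2^j$. So each partial sum has $O(KB)$ possible values, and dynamic programming samples the tuple in time $(B\Lambda)^{O(1)}$. Accept the tuple with probability $f_s(m')/\max f_s\ge1/2$, and allow $O(q)$ trials.

For rational $p$, the rates of the types can be computed to $\Lambda^{O(1)}$ bits in time $\Lambda^{O(1)}$. Indeed, for $j>g$, $f_j(m)$ is proportional to $m^{-p}-(m+1)^{-p}$. Its moments follow from a Taylor expansion at $a_j$, which converges geometrically, and the formulas for sums of powers. Lemma 3 then requires solving a linear system of order $q$. For other $p$, the necessary constants are built into the generator.

The process makes $2^{O(\Lambda)}$ draws in a sparse run, so the inexact draws cost $2^{O(\Lambda)-q}$ in distance. By Lemma 5 and Theorem 1, for large $C_2$ all answers equal the sums of the rounded array with probability at least $1-\varepsilon/2$. The rounding estimate completes the proof. □

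When the generator succeeds, its answers are the exact sums of a single array. Updates therefore cancel exactly, even when a region is inserted and deleted as different collections of rectangles.

## 4 Extension: A Lower Bound for Three Directions

Theorem 2 does not survive the addition of a third direction, whether in space or in the plane.

**Theorem 3.** *Let $U$ be a power of two. Let the ranges be one of the following families:*

- *(a) the axis-parallel boxes of $[U]^3$;*
- *(b) the horizontal, vertical and diagonal segments of $[U]^2$;*
- *(c) the arithmetic progressions in $[U^2]$.*

*Let the entries be independent and identically distributed, and either*

- *(i) symmetric $p$-stable for a fixed $0<p<2$, with error $U^{1/p}$ allowed; or*
- *(ii) nonnegative integers with $2^{-11}/U\le\Pr[X_x\ne0]\le2^{-10}/U$, with error $0$.*

*Then every generator with failure probability at most $1/2$ has $t=\Omega\big(U^{1/9}/(w^{1/3}\log U)\big)$.*

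The idea is that a large entry can be located from each of the three lines through it. We show that three searches cannot agree this often unless they choose among few candidates.

**Three decision trees.** We view a query as a decision tree on the tape that never probes a word twice. Two trees *meet* if they probe a common word.

**Lemma 6.** *Consider three decision trees of depth at most $t$, each of which accepts or rejects. Suppose that, for each pair of them, the probability that they meet or that one of them accepts is at most $u$. Then all three accept with probability at most $((2t+1)u)^{3/2}$.*

*Proof.* Fix a tape, and let tree $i$ make $m_i$ probes. For trees $i$ and $j$, call $(s,s')$ *free* if $0\le s\le m_i$, $0\le s'\le m_j$, and the first $s$ probes of tree $i$ are disjoint from the first $s'$ probes of tree $j$. Call it *critical* if it is free and $(s+1,s'+1)$ is not. The free pairs are closed downward. So there is at most one critical pair for each value of $s-s'$, and at most $2t+1$ in all.

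We claim that some triple $(s_1,s_2,s_3)$ is critical in all three pairs. For $0\le k\le m_3$ and $i=1,2$, let $r_i(k)$ be the largest $s$ such that $(s,k)$ is free for trees $i$ and $3$. Put $r_i(m_3+1)=0$. Then $r_i(0)=m_i$, and $(s,k)$ is critical exactly when $r_i(k+1)\le s\le r_i(k)$.

Write $r(k)=(r_1(k),r_2(k))$. Take the least $k\ge0$ such that $r(k+1)$ is free for trees 1 and 2. In the rectangle with corners $r(k+1)$ and $r(k)$, take a maximal free pair $(s_1,s_2)$.

- If it differs from $r(k)$, then increasing one coordinate gives a pair that is not free. So it is critical.
- If it equals $r(k)$, then $k=0$ by minimality. So it is $(m_1,m_2)$, which is critical.

Setting $s_3=k$ proves the claim.

Let $\omega(v)$ be the probability of reaching node $v$. The *history* of $v$ is the set of words probed before reaching it. Let $E_{ij}$ be the set of pairs of nodes from trees $i$ and $j$ that have disjoint histories and satisfy one of two conditions: one node is an accepting leaf, or both are internal and their histories intersect once their own probes are added.

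A reached pair in $E_{ij}$ is critical, and it implies that the two trees meet or that one accepts. Nodes with disjoint histories are reached independently. Hence

$$\sum_{(v,v')\in E_{ij}}\omega(v)\omega(v')\le(2t+1)u .$$

Let $M_{ij}$ be the matrix with entries $\sqrt{\omega(v)\omega(v')}$ on $E_{ij}$ and zeros elsewhere. If all three trees accept, the claim gives three reached nodes whose pairs lie in the sets $E_{ij}$. Their histories are pairwise disjoint. So all three accept with probability at most

$$\mathrm{tr}(M_{12}M_{23}M_{31})\le\|M_{12}\|_F\|M_{23}\|_F\|M_{31}\|_F\le((2t+1)u)^{3/2}.\qquad\square$$

**Few candidates.** Suppose a set of cells is partitioned in three ways into $N$ *lines* of $U$ cells each, and that lines from different partitions share at most one cell. Give each line a decision tree of depth at most $t$, where $t\ge1$, that outputs one of its cells. Let $C$ be the random set of cells that are output by all three of their lines.

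**Lemma 7.** *For each $0<\gamma<1$ there is a set of cells $D$, determined by the tape, such that $D$ takes at most $2^{\gamma N}$ values, $|D|=O(Nt^9w^3/\gamma^8)$ always, and $\mathrm E|C\setminus D|\le\gamma N$.*

*Proof.* We first reveal the frequently probed words, as in [1]. The *load* of an unrevealed word is the expected number of lines that probe it, given the revealed words. Put $L=6tw/\gamma^2$. While some word has load above $L$, reveal the first such word.

The lines make at most $3Nt$ probes in total, and each step accounts for more than $L$ of them in conditional expectation. So the expected number of steps is at most $3Nt/L$. If more than $\gamma N/w$ steps would be needed, stop and put $D=\emptyset$. This has probability at most $\gamma/2$. Since $|C|\le N$, it contributes at most $\gamma N/2$ to $\mathrm E|C\setminus D|$. The revealing procedure has at most $2^{\gamma N}$ outcomes.

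Fix an outcome in which all loads are at most $L$, and substitute the revealed words into the trees. For any two trees (compare [2]),

$$\Pr[\text{they meet}]\le\sum_z\Pr[\text{the first probes }z]\,\Pr[\text{the second probes }z].\tag{6}$$

To see this, take the earliest word probed by the first tree that the second also probes. The two nodes that probe it have disjoint histories, so they are reached independently. Summing over such pairs of nodes gives (6).

For a cell $x$, let $u(x)$ be the sum of six probabilities: for each of its three lines, that the line outputs $x$, and for each pair of these lines, that they meet. Two lines share at most one cell, so (6) gives

$$\sum_xu(x)\le3N+\frac13\sum_z\mathrm{load}(z)^2\le3N+NtL\le2NtL .$$

Put $D=\{x:u(x)>\theta\}$, where $\sqrt\theta=\gamma/(4tL(3t)^{3/2})$. By Lemma 6, the conditional expectation of $|C\setminus D|$ is at most

$$\sum_{x\notin D}(3t\,u(x))^{3/2}\le(3t)^{3/2}\sqrt\theta\cdot2NtL=\gamma N/2 .$$

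Finally, $|D|\le2NtL/\theta=864Nt^6L^3/\gamma^2=O(Nt^9w^3/\gamma^8)$. □

*Proof of Theorem 3.* We may assume that $U$ is large. In case (a), take the axis-parallel lines, so that $N=U^2$. In case (b), take the rows, the columns and the diagonals modulo $U$, so that $N=U$. Case (c) contains case (b), through progressions with differences $1$, $U$ and $U+1$. In all cases, an interval of a line is a disjoint union of at most two ranges.

Each line performs a binary search. It estimates the sums of both halves of its current interval and enters the half whose estimate has larger absolute value. This is a decision tree of depth at most $t'=\max(1,4t\log U)$.

We next define *large* and *prominent* cells.

In case (i), put $V=bU^{1/p}$ for a large constant $b\ge2$. A cell $x$ is large if $|X_x|>4V$. It is prominent if, in addition, all prefix sums on its three lines have absolute value at most $V/2$ when $X_x$ is omitted. By Lévy's maximal inequality, a large cell fails to be prominent with conditional probability at most $6\Pr[|X|>b/2]\le1/100$.

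Suppose the generator succeeds and $x$ is prominent. Estimates have error at most $V$. So on each line through $x$, an interval containing $x$ has an estimate above $2V$ in absolute value, and every other interval has an estimate of at most $2V$. Hence $x\in C$.

In case (ii), a cell is large if its entry is nonzero. It is prominent if it is the only large cell on its three lines. A large cell fails to be prominent with conditional probability at most $3\cdot2^{-10}<1/100$. Again, prominent cells belong to $C$ when the generator succeeds.

In both cases the set $G$ of large cells contains each cell independently with probability $\kappa/U$, where $\kappa_0\le\kappa\le1$ for a constant $\kappa_0>0$. By Chebyshev's inequality, $|G|\ge\kappa N/2$ with probability $1-o(1)$. By Markov's inequality, at most $\kappa N/4$ large cells fail to be prominent, with probability at least $24/25$. Put $\gamma=\kappa_0/52$. Since the generator succeeds with probability at least $1/2$,

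$$\Pr[\,|C\cap G|\ge13\gamma N\,]\ge0.4.\tag{7}$$

Now suppose that $t'^9w^3\le c'U$ for a small enough constant $c'$. Then every value of the set $D$ in Lemma 7 has at most $\gamma UN/2$ cells. A fixed set of this size contains at least $3\gamma N$ large cells with probability at most $(e/6)^{3\gamma N}\le2^{-3\gamma N}$. A union bound over the values of $D$ gives, under any coupling,

$$\Pr[\,|D\cap G|\ge3\gamma N\,]\le2^{-2\gamma N}.$$

Also $\Pr[|C\setminus D|\ge10\gamma N]\le0.1$. These two bounds contradict (7). Hence $t'^9w^3>c'U$, which proves the theorem. □

The bound passes to every $d\ge3$ by restriction to a three-dimensional slice. It also applies to limited independence. If the stable entries of $[U]^3$ are only required to be $k$-wise independent, where $8\le k\le U^3$, then a subcube of side at least $k^{1/3}/2$ is fully independent. A generator with error $1$ and failure probability $1/2$ therefore needs $t=\Omega(k^{1/27}/(w^{1/3}\log k))$.

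Case (ii) includes the indicator that a fully random hash value has exactly $\log U+9$ trailing zeros, whose range sums are the level counts of [15]. It also includes Poisson entries of mean $2^{-10}/U$. A polylogarithmic Poisson generator is stated in [12] for every fixed dimension. Theorem 3 shows that, in the present model, no such bound holds uniformly in the mean when $d\ge3$. We used only the planar construction, proved in Lemma 1.

## 5 Further Work

Three questions remain. (1) The exponent in Theorem 2 grows like $1/p$. The $F_0$ sketch of [6] takes $p$ small as a function of the accuracy and the largest multiplicity, so a bound polynomial in $1/p$ would be useful. (2) We have no reason to think that the exponent $1/9$ in Theorem 3 is optimal. (3) Theorem 3 requires all answers to be accurate at once. It leaves open whether a fast three-dimensional generator exists when each box is only required to be accurate with high constant probability.
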